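\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Cb}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{A Short Consistency Proof for Subspace Identification of Linear
Time-Periodic Systems with Sufficiently Exciting Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the consistency of the subspace algorithm of
Yin, Iannelli, and Smith for linear time-periodic (LTP) systems. The tools are
Parseval's identity, the optimality of the truncated singular value
decomposition, and dominated convergence. The system is stable and minimal, the
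data are in steady state, and the Hankel dimensions are fixed and large enough.
With uniformly exciting deterministic inputs, the estimate converges in
probability under the original covariance assumption on the noise. It converges
with probability one if the noise also obeys a moment inequality of order above
two, as Gaussian noise does. This inequality is not needed for white Gaussian
inputs independent of the noise, given two more experiments than the minimum.
Counterexamples show that the original statement, which lists no such
conditions, is false when read literally.
\end{abstract}

\begin{IEEEkeywords}
Subspace methods, identification, time-varying systems, consistency.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{tate-space} models of linear time-periodic (LTP) systems can be
identified by subspace methods, either in the time domain \cite{VY,Hench} or in
the frequency domain \cite{Uyanik}. For an ensemble of periodic experiments, Yin,
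Iannelli, and Smith \cite{YIS} extended the time-invariant algorithm of
\cite{MAL} to such systems. They form an empirical transfer function estimate
(ETFE) of the lifted system, convert it to a periodic impulse response, and
realize that response by singular value decomposition (SVD). Their main theorem
states that the resulting model converges to the true one with probability one
(w.p.~1), up to a periodic similarity transform.

The proof in \cite{YIS}, which is the only one known to us, combines four
results. The statistics of the ETFE are derived from \cite[Sec.~6.3]{Ljung}. A
strong law of large numbers is applied across frequencies. The singular vectors
are controlled by the subspace perturbation argument of \cite[Lemma~4]{MAL}.
Finally, a sensitivity theorem for least squares \cite[Thm.~5.3.1]{GVL} is used
twice.

This paper gives a proof that needs none of the four. The main observation is
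that the error in the impulse response is the noise passed through a circular
filter of known energy. This gives a single moment bound for all lags, and no
statistics are computed in the frequency domain. Summing the bound shows that the
error divided by the lag vanishes uniformly. The similarity transform is then
written down explicitly, and one passes to the limit in the formulas of the
algorithm. This includes the regression for the input matrices, whose number of
rows grows with the data length.

The statement in \cite{YIS} needs a correction, whichever proof is used. It does
not say how strongly the inputs excite the system as the data length grows. It
asks only that inputs and noise be uncorrelated, although its proof treats the
inputs as constants. It also assumes only second moments of the noise, whereas
its strong law is applied to terms that change with the data length and are in
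general dependent \cite[Remark~1]{TASL}. Section~\ref{sec:ex} gives a
counterexample for each of these three points. We therefore prove the original
conclusion, for the unmodified multivariable algorithm and coloured noise, with
the missing conditions made explicit. Under the original noise assumption alone,
our excitation condition for convergence w.p.~1 is sharp. For the Gaussian input
design simulated in \cite{YIS}, independent of the noise, convergence w.p.~1 is
proved with no further condition.

Several ingredients come from earlier work. Aligning bases by multiplying the
true observation matrix by the transposed estimated singular vectors is familiar
from spectral learning of hidden Markov models \cite{HKZ}. The closest precedent
for our treatment of the state and output matrices is the analysis of ESPRIT by
Huang and Liu \cite[Lemma~2.4, App.~A]{HL}, where this alignment is combined with
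the optimality of the truncated SVD and the shift equation. The factor-two bound
for a truncated Hankel matrix is standard and appears in \cite{OO}. A strict
separation of statistical and deterministic arguments is used in \cite{BM}. The
contribution here is the uniform bound over all lags, the resulting treatment of
the input matrices, and their assembly into a complete elementary proof.

\section{Problem Statement}
\label{sec:form}

The system is
\begin{equation}
x(t+1)=A_tx(t)+B_tu(t),\qquad y_0(t)=C_tx(t),
\label{eq:sys}
\end{equation}
with $n_x$ states, $n_u$ inputs, $n_y$ outputs, and real $P$-periodic matrices.
Write $\Psi_{A,t}=A_{t-1}\cdots A_{t-P}$ for the monodromy matrix and
\[
g^t_\ell=C_tA_{t-1}\cdots A_{t-\ell+1}B_{t-\ell},\qquad \ell\ge1,
\]
for the impulse response. Empty products equal $I$. The observability matrix
$\Ob^\tau_q$ has block rows $C_{\tau+a}A_{\tau+a-1}\cdots A_\tau$, $0\le a<q$.
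The controllability matrix $\Cb^\tau_r$ has block columns
$A_{\tau-1}\cdots A_{\tau-b+1}B_{\tau-b}$, $1\le b\le r$.

\textbf{Given:} for each $N$, a fixed number $J\ge Pn_u$ of experiments with real
$NP$-periodic inputs $u^i$ and steady-state measurements
\begin{equation}
y^i(t)=\sum_{\ell=1}^\infty g^t_\ell\,u^i(t-\ell)+w^i(t),\quad 0\le t<NP,
\label{eq:data}
\end{equation}
where $w^1,\dots,w^J$ are noise processes on $t\ge0$.

\textbf{Assumptions:}
\begin{enumerate}
\item The system is stable, $\rho(\Psi_{A,t})<1$, and $P$ and $n_x$ are known.
\item The system is minimal (reachable and observable at all times), and $q,r$
are fixed such that $\Ob^\tau_{q-1}$ and $\Cb^\tau_r$ have rank $n_x$ for all
$\tau$.
\item Each scalar channel $z$ of each $w^i$ has zero mean and covariances
$\E[z(s)z(t)]=R(s-t)$, with $\sum_{\tau\in\mathbb Z}|R(\tau)|<\infty$.
\item The inputs are deterministic, and the matrices $\tilde U_k$ in
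\eqref{eq:dft} have full row rank.
\end{enumerate}

\textbf{Objective:} show that the algorithm of \cite{YIS} recovers \eqref{eq:sys}
up to a periodic similarity transform as $N\to\infty$.

The steady state and the rank conditions are also used in \cite{YIS}. By the
Cayley--Hamilton theorem, any $q-1,r\ge Pn_x$ are admissible in Assumption~2.
Assumption~3 follows from the condition $\sum_\tau|\tau R(\tau)|<\infty$ of
\cite{YIS}. Independence across experiments is not required.

Throughout, $\norm{\cdot}$ is the Frobenius norm and
$\norm{X}_p=(\E\norm{X}^p)^{1/p}$. The letter $K$ denotes constants that may
change from line to line but do not depend on $N$ or on the lag.

Stability is used in the following form. There is a multiple $\mu$ of $P$ such
that all products of $\mu$ consecutive $A_t$ have norm below $1/2$. Cutting a
longer product into such pieces gives
\begin{equation}
\norm{A_{t+n-1}\cdots A_t}\le K\lambda^n,\qquad \lambda=2^{-1/\mu}<1.
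\label{eq:stab}
\end{equation}
Since $\mu$ is defined by $P$ strict inequalities, \eqref{eq:stab} holds with
common $K$ and $\lambda$ for all $P$-periodic sequences close enough to $(A_t)$.

\section{Impulse Response Estimate of LTP Systems}
\label{sec:imp}

Let $\tilde u(n)\in\mathbb R^{Pn_u\times J}$ be the lifted input, whose $i$-th
column stacks $u^i(nP),\dots,u^i(nP+P-1)$. Its discrete Fourier transform (DFT)
is
\begin{equation}
\tilde U_k=\sum_{n=0}^{N-1}\tilde u(n)\,\mathrm e^{-j\omega_kn},\qquad
\omega_k=\frac{2\pi k}{N}.
\label{eq:dft}
\end{equation}
Define $\tilde y,\tilde Y_k$ and $\tilde w,\tilde W_k$ in the same way. The
inverse DFT of the ETFE is
\[
\hat F(n)=\frac1N\sum_{k=0}^{N-1}\tilde Y_k\tilde U_k^\dagger\,
\mathrm e^{j\omega_kn},\qquad 0\le n<N.
\]
For $0\le\tau<P$ and $1\le\ell\le NP$, exactly one pair $(n,m)$ with $0\le n<N$
and $0\le m<P$ satisfies
\begin{equation}
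\ell\equiv nP+\tau-m \pmod{NP}.
\label{eq:index}
\end{equation}
The estimate $\hat h^\tau_\ell$ of \cite{YIS} is the $(\tau,m)$ block of
$\hat F(n)$, of size $n_y\times n_u$. Its target is the aliased response
$h^\tau_\ell=\sum_{\nu\ge0}g^\tau_{\ell+\nu NP}$. All quantities indexed by
$\tau=0,\dots,P-1$ are extended $P$-periodically.

The inputs enter the analysis through a single number $\gamma_N>0$, given by
\[
\gamma_N^2=\frac1N\sum_{k=0}^{N-1}\norm{\tilde U_k^\dagger}^2 .
\]
We call them \emph{uniformly exciting} if
$\tilde U_k\tilde U_k^{\mathsf H}\succeq cNI$ for some $c>0$ and all $k,N$. This
is the usual way to obtain the bounded ETFE covariances invoked in \cite{YIS},
and it gives $\gamma_N^2\le Pn_u/(cN)$.

The noise enters through a single inequality. For $p\ge2$, we say that it has
\emph{property $S_p$} if there is a constant $\kappa$ such that
\begin{equation}
\Big\lVert\sum_ta_tz(t)\Big\rVert_p\le\kappa\Big(\sum_ta_t^2\Big)^{1/2}
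\label{eq:Sp}
\end{equation}
for every scalar noise channel $z$ and every finite real sequence $(a_t)$. The
name is taken from the theory of lacunary series \cite{EoM}. Property $S_2$
always holds under Assumption~3, because $|a_sa_t|\le(a_s^2+a_t^2)/2$ gives
\[
\sum_{s,t}a_sa_tR(s-t)\le\sum_\tau|R(\tau)|\sum_ta_t^2 .
\]

\begin{lm}
\label{lm:1}
Under Assumptions 1--4 and property $S_p$,
\begin{equation}
\norm{\hat h^\tau_\ell-h^\tau_\ell}_p\le K\gamma_N
\quad\text{for all $\tau$ and $1\le\ell\le NP$}.
\label{eq:moment}
\end{equation}
\end{lm}

\begin{IEEEproof}
Arrange the $h^\tau_\ell$ into matrices $F(n)$ by the rule \eqref{eq:index}. As
the inputs are periodic, the sum in \eqref{eq:data} equals
$\sum_{\ell=1}^{NP}h^t_\ell u^i(t-\ell)$. For $t=sP+\tau$, \eqref{eq:index} gives
$t-\ell\equiv(s-n)P+m$. Hence $\tilde y=F*\tilde u+\tilde w$, where $*$ is
circular convolution of length $N$. Take the DFT, multiply on the right by
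$\tilde U_k^\dagger$, and transform back. Since
$\tilde U_k\tilde U_k^\dagger=I$,
\begin{equation}
\hat F-F=\tilde w*v,
\label{eq:conv}
\end{equation}
where $v$ is the inverse DFT of $\tilde U_k^\dagger$. It is real by conjugate
symmetry, and $\sum_n\norm{v(n)}^2=\gamma_N^2$ by Parseval's identity. Each
scalar entry of \eqref{eq:conv} is thus a sum of $J$ linear forms as in
\eqref{eq:Sp}, each with $\sum_ta_t^2\le\gamma_N^2$. Its $L^p$ norm is at most
$J\kappa\gamma_N$.
\end{IEEEproof}

\begin{rmk}
\label{rmk:noise}
Common noise models have property $S_p$ with $p>2$. Gaussian noise satisfying
Assumption~3 has it for every $p$, since the $L^p$ norm of a centred Gaussian
variable is a fixed multiple of its $L^2$ norm. It also holds if
$z(t)=\sum_kf_k^\top\varepsilon(t-k)$, where $\sum_k\norm{f_k}<\infty$ and the
$\varepsilon(t)$ are independent and centred with bounded $p$-th moments. Indeed,
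for independent centred real $X_t$ and $p\ge2$, the Marcinkiewicz--Zygmund
inequality \cite[Sec.~10.3]{CT} and Minkowski's inequality give
\begin{equation}
\Big\lVert\sum_tX_t\Big\rVert_p^2\le K_p\sum_t\norm{X_t}_p^2 ,
\label{eq:MZ}
\end{equation}
with $K_p$ depending only on $p$. Apply this to
$X_t=a_tf_k^\top\varepsilon(t-k)$, take square roots, and sum over $k$.
\end{rmk}

\section{Algorithm \& Consistency Analysis}
\label{sec:algo}

Algorithm~\ref{al:1} restates the method of \cite{YIS}, for $NP\ge q+r-1$. Any
measurable choice of singular vectors is allowed. The same goes for the output
when an inverse does not exist or the minimizer is not unique.

\begin{algorithm}[htb]
\caption{Subspace identification of LTP systems \cite{YIS}}
\label{al:1}
\begin{algorithmic}[1]
\State Compute $\hat h^\tau_\ell$ as in Section~\ref{sec:imp}.
\State For each $\tau$, form the matrix $\hat H_\tau$ whose $(a,b)$ block is
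$\hat h^{\tau+a}_{a+b}$, for $0\le a<q$ and $1\le b\le r$.
\State Let $\hat U_\tau$ contain $n_x$ leading left singular vectors of
$\hat H_\tau$.
\State Let $J_1$ delete the last block row, $J_2$ delete the first, and $J_3$
select the first. Set
\[
\hat A_\tau=(J_1\hat U_{\tau+1})^\dagger J_2\hat U_\tau,\qquad
\hat C_\tau=J_3\hat U_\tau .
\]
\State Let $(\hat B_t)$ minimize, over $P$-periodic $(X_t)$, the cost
\begin{equation}
\sum_{\ell=1}^{NP}\sum_{\tau=0}^{P-1}
\norm{\hat h^\tau_\ell-\hat Q^\tau_\ell X_{\tau-\ell}}^2,
\label{eq:ls}
\end{equation}
where $\hat Q^\tau_\ell=\hat C_\tau(I-\Psi_{\hat A,\tau}^N)^{-1}
\hat A_{\tau-1}\cdots\hat A_{\tau-\ell+1}$.
\end{algorithmic}
\end{algorithm}

The similarity transform is given explicitly by
\[
V_t=\hat U_t^\top\Ob^t_q,\qquad T_t=V_t^{-1},
\]
with $T_t=I$ if $V_t$ is singular. It is $P$-periodic. Like the transform in the
proof in \cite{YIS}, it depends on $N$ and on the data. This cannot be avoided,
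since the signs of singular vectors are arbitrary. Put
\[
\bar A_t=T_{t+1}\hat A_tT_t^{-1},\quad \bar B_t=T_{t+1}\hat B_t,\quad
\bar C_t=\hat C_tT_t^{-1}.
\]
The error considered in \cite[Thm.~1]{YIS}, maximized over $t$, is then
\[
D_N=\max_t\left\lVert
\begin{bmatrix}A_t&B_t\\C_t&0\end{bmatrix}-
\begin{bmatrix}\bar A_t&\bar B_t\\\bar C_t&0\end{bmatrix}\right\rVert .
\]

\begin{thm}
\label{thm:1}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item If, for some $p\ge2$, the noise has property $S_p$ and
$\sum_N\gamma_N^p<\infty$, then $D_N\to0$ w.p.~1. This covers uniformly exciting
inputs whenever $S_p$ holds for some $p>2$.
\item If $\gamma_N\to0$, then $D_N\to0$ in probability, with no further condition
on the noise.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We prove the first claim in three steps.

\emph{Step 1: the impulse response.} By Lemma~\ref{lm:1},
\[
\E\sum_N\sum_{\tau=0}^{P-1}\sum_{\ell=1}^{NP}
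\frac{\norm{\hat h^\tau_\ell-h^\tau_\ell}^p}{\ell^p}
\le K\sum_N\gamma_N^p\sum_{\ell=1}^\infty\frac1{\ell^p}<\infty .
\]
So the series over $N$ converges w.p.~1, and its terms tend to zero. Also,
$\norm{h^\tau_\ell-g^\tau_\ell}\le K\lambda^{NP}$ by \eqref{eq:stab}. Therefore,
w.p.~1,
\begin{equation}
\max_{\tau}\ \max_{1\le\ell\le NP}\
\frac{\norm{\hat h^\tau_\ell-g^\tau_\ell}}{\ell}\longrightarrow0 .
\label{eq:key}
\end{equation}
Fix an outcome for which \eqref{eq:key} holds. The other two steps are
deterministic.

\emph{Step 2: the matrices $A$ and $C$.} The matrix $H_\tau=\Ob^\tau_q\Cb^\tau_r$
has rank $n_x$ and blocks $g^{\tau+a}_{a+b}$, so $\hat H_\tau\to H_\tau$. Let
$\Pi_\tau=\hat U_\tau\hat U_\tau^\top$. The truncated SVD $\Pi_\tau\hat H_\tau$
is a closest matrix to $\hat H_\tau$ among those of rank at most $n_x$ \cite{EY}.
Thus $\norm{(I-\Pi_\tau)\hat H_\tau}\le\norm{\hat H_\tau-H_\tau}$, and by the
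triangle inequality
\[
\norm{(I-\Pi_\tau)\Ob^\tau_q\Cb^\tau_r}\le2\norm{\hat H_\tau-H_\tau}\to0 .
\]
Multiplying by a right inverse of $\Cb^\tau_r$ gives
\[
\bar\Ob_\tau:=\hat U_\tau V_\tau=\Pi_\tau\Ob^\tau_q\longrightarrow\Ob^\tau_q .
\]
In particular $(J_1\hat U_\tau)V_\tau\to\Ob^\tau_{q-1}$, so both factors have
rank $n_x$ for large $N$. On matrices of full column rank,
$X^\dagger=(X^\top X)^{-1}X^\top$ is continuous, and
$(XV)^\dagger=V^{-1}X^\dagger$ for invertible $V$. Since
$J_2\Ob^\tau_q=\Ob^{\tau+1}_{q-1}A_\tau$, we obtain
\begin{align*}
\bar A_\tau&=(J_1\bar\Ob_{\tau+1})^\dagger J_2\bar\Ob_\tau
\to(\Ob^{\tau+1}_{q-1})^\dagger\Ob^{\tau+1}_{q-1}A_\tau=A_\tau,\\
\bar C_\tau&=J_3\bar\Ob_\tau\to C_\tau .
\end{align*}

\emph{Step 3: the matrices $B$.} Fix $s$ and collect the terms of \eqref{eq:ls}
with $\tau-\ell\equiv s\pmod P$. This shows that $\bar B_s$ minimizes
$\sum_{\ell=1}^{NP}\norm{\hat h^{s+\ell}_\ell-\bar Q_\ell X}^2$ over $X$, where
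$\bar Q_\ell=\hat Q^{s+\ell}_\ell V_{s+1}$, that is,
\[
\bar Q_\ell=\bar C_{s+\ell}\,(I-\Psi^N_{\bar A,s+\ell})^{-1}
\bar A_{s+\ell-1}\cdots\bar A_{s+1}.
\]
By Step~2, \eqref{eq:stab} applies to $(\bar A_t)$ for large $N$. Hence
$\Psi^N_{\bar A,t}\to0$, the inverse above exists for large $N$, and
$\norm{\bar Q_\ell}\le K\lambda^\ell$. By \eqref{eq:key},
$\norm{\hat h^{s+\ell}_\ell}\le K\ell$ for large $N$. For each fixed $\ell$,
\[
\bar Q_\ell\to Q_\ell:=C_{s+\ell}A_{s+\ell-1}\cdots A_{s+1},\qquad
\hat h^{s+\ell}_\ell\to Q_\ell B_s .
\]
Dominated convergence, with the summable bound $K\ell\lambda^\ell$, gives
\[
\sum_{\ell=1}^{NP}\bar Q_\ell^\top\bar Q_\ell\to M,\qquad
\sum_{\ell=1}^{NP}\bar Q_\ell^\top\hat h^{s+\ell}_\ell\to MB_s,
\]
where $M=\sum_{\ell\ge1}Q_\ell^\top Q_\ell\succeq(\Ob^{s+1}_q)^\top\Ob^{s+1}_q
\succ0$. These two sums are the coefficient matrix and the right-hand side of the
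normal equations for $\bar B_s$. Thus $\bar B_s\to M^{-1}MB_s=B_s$, which proves
the first claim.

For the second claim, every subsequence of data lengths has a further subsequence
along which $\sum\gamma_N^2<\infty$. Along it, the argument above with $p=2$
gives $D_N\to0$ w.p.~1. This implies convergence in probability.
\end{IEEEproof}

\section{Analytical Examples}
\label{sec:ex}

This section first shows that the conditions missing from \cite[Thm.~1]{YIS}
cannot simply be omitted. It then treats the input design used in the simulations
of \cite{YIS}.

\subsection{Counterexamples to the literal statement}

Take $P=J=1$, $q=2$, $r=1$, and the scalar system $A=1/2$, $B=C=1$. Then
$h_1\to1$, $h_2\to1/2$, and $\hat A=\hat h_2/\hat h_1$ whenever $\hat h_1\ne0$.
No similarity transform changes $\hat A$. In each example the noise is white with
zero mean and unit variance, it is uncorrelated with the input, and the input
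spectrum is flat. All assumptions listed in \cite{YIS} are therefore met.

\emph{Example 1 (second moments do not suffice).} Let $\gamma_N\in(0,1]$ be any
sequence with $\gamma_N\to0$ and $\sum_N\gamma_N^2=\infty$. Let the input equal
$1/\gamma_N$ at $t\equiv N-2\pmod N$ and zero elsewhere. Then
$|\tilde U_k|=1/\gamma_N$, so the notation agrees with Section~\ref{sec:imp}, and
\[
\hat h_1=h_1+\gamma_Nw(N-1),\qquad \hat h_2=h_2+\gamma_Nw(0).
\]
Let the $w(t)$ be independent, with $w(t)=\pm1/\gamma_{t+1}$ with probability
$\gamma_{t+1}^2/2$ each and $w(t)=0$ otherwise. By the second Borel--Cantelli
lemma, w.p.~1 we have $\gamma_Nw(N-1)=1$ for infinitely many $N$. Along these
$N$, $\hat A\to1/4\ne A$.

The choice $\gamma_N=N^{-1/2}$ gives a uniformly exciting input of unit average
power, with ETFE errors of variance one. So bounded covariances do not imply
convergence w.p.~1. The example also shows that, if only Assumption~3 is imposed
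on the noise, the condition $\sum_N\gamma_N^2<\infty$ in Theorem~\ref{thm:1} is
sharp.

\emph{Example 2 (full rank does not suffice).} Use the same construction with
$\gamma_N=1$ for all $N$. With probability $1/4$ we have $w(0)=w(N-1)=1$, and
then $\hat A=(h_2+1)/(h_1+1)$, which tends to $3/4$. Even convergence in
probability fails.

\emph{Example 3 (uncorrelated inputs do not suffice).} Let $w$ be white Gaussian
noise, let $\xi=\pm1$ be an independent fair sign, and define a real input by
$\tilde U_k=\xi\sqrt N\,\mathrm e^{j\omega_k}\tilde W_k/|\tilde W_k|$. This input
is uniformly exciting, and the factor $\xi$ makes it uncorrelated with $w$.
However,
\[
\hat h_\ell-h_\ell=\frac{\xi}{N}\sum_{k=0}^{N-1}
\frac{|\tilde W_k|}{\sqrt N}\,\mathrm e^{j\omega_k(\ell-1)} .
\]
Here $|\tilde W_{N-k}|=|\tilde W_k|$, and for $0<k<N/2$ the variables
$|\tilde W_k|/\sqrt N$ are independent with mean $\sqrt\pi/2$ and second moment
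one. By Chebyshev's inequality, the error tends in probability to $\xi\sqrt\pi/2$
for $\ell=1$ and to zero for $\ell=2$. Hence $\hat A\to1/(2+\xi\sqrt\pi)\ne A$ in
probability.

\subsection{Gaussian inputs}

The proof of Theorem~\ref{thm:1} uses the data only through \eqref{eq:moment}.
With random inputs, that bound can come from the inputs instead of the noise. The
following result covers the design in \cite{YIS}, where $n_u=1$ and $J=10P$.

\begin{cor}
Let Assumptions 1--3 hold and let $J\ge Pn_u+2$. For each $N$, let the entries of
$u^i(t)$, $1\le i\le J$, $0\le t<NP$, be i.i.d.\ standard Gaussian, and let the
family of all inputs be independent of the noise. Then $D_N\to0$ w.p.~1.
\end{cor}

\begin{IEEEproof}
The matrices $\tilde U_k$, $0\le k\le N/2$, are independent. Each has i.i.d.\
centred real or circular complex Gaussian entries of variance $N$, and so has
full row rank w.p.~1. We have $\norm{\tilde U_k^\dagger}^2=\sum_md_m^{-2}$, where
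$d_m$ is the distance from row $m$ of $\tilde U_k$ to the span of the other rows.
The law of $d_m^2/N$ is $\chi^2_\nu$ or $\frac12\chi^2_{2\nu}$, with
$\nu=J-Pn_u+1\ge3$. Since $\E(\chi^2_\nu)^{-p/2}<\infty$ for $p<\nu$, we get
$\norm{\tilde U_k^\dagger}_p\le KN^{-1/2}$ for $p=5/2$.

The sum $Z=\sum_{n\ge0}(n+1)^{-1.1}\norm{\tilde w(n)}^2$ has finite mean.
Condition on a noise path with $Z<\infty$. By \eqref{eq:conv},
\[
\hat F(n)-F(n)=\frac1N\sum_{k=0}^{N-1}
\tilde W_k\tilde U_k^\dagger\,\mathrm e^{j\omega_kn}.
\]
After pairing $k$ with $N-k$, the terms are real and independent. They are
centred because they are odd in $\tilde U_k$. Applying \eqref{eq:MZ} entrywise
and then Parseval's identity gives, under the conditional law,
\begin{align*}
\norm{\hat h^\tau_\ell-h^\tau_\ell}_p^2
&\le\frac K{N^3}\sum_{k=0}^{N-1}\norm{\tilde W_k}^2\\
&=\frac K{N^2}\sum_{n=0}^{N-1}\norm{\tilde w(n)}^2\le KZN^{-0.9}.
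\end{align*}
This is \eqref{eq:moment} with $\sqrt Z\,N^{-0.45}$ in place of $\gamma_N$. Since
$0.45p>1$, Steps 1--3 give $D_N\to0$ with conditional probability one. Averaging
over the noise proves the claim.
\end{IEEEproof}

\section{Conclusions}

Consistency of the algorithm of \cite{YIS} has been reduced to one fact: the
error in the impulse response, divided by the lag, tends to zero uniformly. Under
the stated excitation and moment conditions, this follows from Parseval's
identity and one summation. An explicit change of basis and dominated convergence
then recover all three system matrices, without perturbation theory for singular
subspaces or least squares. The examples show that the original assumptions alone
are not sufficient, and that the original noise assumption is sufficient for
independent white Gaussian inputs with $J\ge Pn_u+2$.

\begin{thebibliography}{99}

\bibitem{VY}
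M.~Verhaegen and X.~Yu, ``A class of subspace model identification algorithms to
identify periodically and arbitrarily time-varying systems,'' \emph{Automatica},
vol.~31, no.~2, pp.~201--216, 1995.

\bibitem{Hench}
J.~J. Hench, ``A technique for the identification of linear periodic state-space
models,'' \emph{Int. J. Control}, vol.~62, no.~2, pp.~289--301, 1995.

\bibitem{Uyanik}
\.I.~Uyan{\i}k, U.~Saranl{\i}, M.~M. Ankaral{\i}, N.~J. Cowan, and
\"O.~Morg\"ul, ``Frequency-domain subspace identification of linear time-periodic
(LTP) systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6,
pp.~2529--2536, 2019.

\bibitem{YIS}
M.~Yin, A.~Iannelli, and R.~S. Smith, ``Subspace identification of linear
time-periodic systems with periodic inputs,'' arXiv:2006.03838, 2020.

\bibitem{MAL}
T.~McKelvey, H.~Ak\c{c}ay, and L.~Ljung, ``Subspace-based multivariable system
identification from frequency response data,'' \emph{IEEE Trans. Autom. Control},
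vol.~41, no.~7, pp.~960--979, 1996.

\bibitem{Ljung}
L.~Ljung, \emph{System Identification: Theory for the User}, 2nd~ed. Prentice
Hall, 1999.

\bibitem{GVL}
G.~H. Golub and C.~F. Van~Loan, \emph{Matrix Computations}, 4th~ed. Johns Hopkins
Univ. Press, 2013.

\bibitem{TASL}
A.~Tsiamis, M.~Abdalmoaty, R.~S. Smith, and J.~Lygeros, ``Finite sample frequency
domain identification,'' arXiv:2404.01100, 2024.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A spectral algorithm for learning hidden
Markov models,'' \emph{J. Comput. Syst. Sci.}, vol.~78, no.~5, pp.~1460--1480,
2012.

\bibitem{HL}
W.~Huang and P.~Liu, ``Stability analysis of single- and multi-snapshot ESPRIT,''
arXiv:2611.13633, 2026.

\bibitem{OO}
S.~Oymak and N.~Ozay, ``Non-asymptotic identification of LTI systems from a
single trajectory,'' arXiv:1806.05722, 2018.

\bibitem{BM}
A.~Benveniste and L.~Mevel, ``Nonstationary consistency of subspace methods,''
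\emph{IEEE Trans. Autom. Control}, vol.~52, no.~6, pp.~974--984, 2007.

\bibitem{EoM}
``Lacunary system,'' in \emph{Encyclopedia of Mathematics}. EMS Press.

\bibitem{CT}
Y.~S. Chow and H.~Teicher, \emph{Probability Theory: Independence,
Interchangeability, Martingales}, 3rd~ed. Springer, 1997.

\bibitem{EY}
C.~Eckart and G.~Young, ``The approximation of one matrix by another of lower
rank,'' \emph{Psychometrika}, vol.~1, no.~3, pp.~211--218, 1936.

\end{thebibliography}

\end{document}
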